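# A Short Proof of the Error Bound for Synthetic Difference in Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhangelsky, Athey, Hirshberg, Imbens, and Wager [2019] bound the error of the Synthetic Difference In Differences (SDID) estimator in an approximate factor model. Their proof uses empirical process theory to show that weights fitted to noisy outcomes also balance the latent signal. This paper shows that the step can be skipped. If the observed control block is kept as the design matrix, the bound follows from an algebraic identity, a completed square, and elementary moment calculations. One term in the printed statement has to be changed: a rank-one example shows that it is false as it stands. The replacement proved here is smaller than the one the original argument supports, and the example attains it. The same calculation gives their asymptotic normality theorem under weaker hypotheses.

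JEL No. C01

## 1 Introduction

Synthetic Control (SC) methods [Abadie, Diamond, and Hainmueller, 2010] predict a missing untreated outcome by averaging over control units. The SDID estimator of Arkhangelsky, Athey, Hirshberg, Imbens, and Wager [2019], henceforth AAHIW, averages over both units and periods. Their main result, Theorem 3, bounds its error when outcomes are an approximately low-rank matrix plus noise. Their Theorem 6 gives asymptotic normality with a block of treated cells, and their Theorem 8 extends the error bound to subgaussian noise and general constraints. Below, numbered theorems are theirs and lettered results are proved here.

Suppose that a single cell is treated, and write the block of pre-treatment control outcomes as $X=A+Z$, signal plus noise. AAHIW first show that the fitted time weights $\hat\lambda$ balance the signal, in the sense that $\|A(\hat\lambda-\lambda^\star)\|$ is small for oracle weights $\lambda^\star$. This is an errors-in-variables problem. They solve it with a uniform lower bound on a quadratic process, a uniform upper bound on a six-term linear process, and a fixed point argument. The full proof uses a matrix deviation inequality and the inequalities of Talagrand, Bernstein, and Chevet. The closest later work, Hirshberg [2021] and the journal version [Arkhangelsky et al., 2021], refines this route for weights with intercepts and ridge penalties. Those are different estimators, and they are not treated here.

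The proof in this paper never separates $A\hat\lambda$ from $Z\hat\lambda$. The difficult part of the SDID error depends only on their sum $X\hat\lambda$, which least squares controls directly. As a result, the proofs of the error bound and of asymptotic normality use none of the tools just listed. They do not even need a bound on the operator norm of $Z$.

The individual ingredients are known. Comparing the objective at two points is the usual basic inequality [e.g., Bühlmann and van de Geer, 2011], applied to SC weights by Chernozhukov, Wüthrich, and Zhu [2018] and Agarwal, Shah, and Shen [2020]. Writing the estimator as a regression prediction plus weighted residuals follows Ben-Michael, Feller, and Rothstein [2021], and Shen, Ding, Sekhon, and Yu [2023] study panel regressions conditionally on the control block. From AAHIW I take the comparison with oracle weights, the split along leading singular vectors, and the conditioning arguments. Separating out the predictable part of post-treatment noise appears both there and in Hirshberg [2021]. The contribution is to arrange these so that the errors-in-variables problem does not arise.

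Finally, Theorem 3 cannot be proved exactly as printed. For a square panel with low rank, diffuse weights, and exact oracle balance, it asserts the rate $\sqrt{\log(N)/N}$. Proposition B gives such a panel with error of order $N^{-1/4}$. The cause is a misplaced square root in one term. Theorem A corrects that term and keeps all the hypotheses and all the other terms. Fourth-root upper bounds for SC weights already appear in Hirshberg [2021], but I know of no earlier counterexample to the printed statement.

## 2 The Panel and the Weights

The outcomes are $Y_{it}=L_{it}+W_{it}\tau+\varepsilon_{it}$, where $L$ is a deterministic $N\times T$ matrix and $N,T\ge3$. Until Section 4.3, only cell $(N,T)$ is treated. A colon ranges over $i<N$ or $t<T$. Write

$$
A=L_{::},\quad b=L_{:T},\quad c=L_{N:}',\quad Z=\varepsilon_{::},\quad g=\varepsilon_{N:}',\quad X=A+Z,\quad y=b+\varepsilon_{:T}.
$$

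The unit and time weights range over the sets

$$
\begin{aligned}
\Omega&=\{\omega\in\mathbb R^{N-1}:\ \omega\ge0,\ \mathbf 1'\omega=1,\ \|\omega\|\le a_\omega\},\\
\Lambda&=\{\lambda\in\mathbb R^{T-1}:\ \lambda\ge0,\ \mathbf 1'\lambda=1,\ \|\lambda\|\le a_\lambda\},
\end{aligned}
$$

which are assumed nonempty. The penalized SC weights are

$$
\hat\omega\in\arg\min_{\omega\in\Omega}\|X'\omega-(c+g)\|,\qquad
\hat\lambda\in\arg\min_{\lambda\in\Lambda}\|X\lambda-y\|. \tag{2.1}
$$

Ties are broken by any measurable rule that uses only the data in the corresponding objective. The SDID estimator is $\hat\tau=Y_{NT}-\widehat L_{NT}$, where

$$
\widehat L_{NT}=(c+g)'\hat\lambda+\hat\omega'(y-X\hat\lambda). \tag{2.2}
$$

The oracle weights $\omega^\star,\lambda^\star$ solve (2.1) with the noise set to zero. Their imbalances and their error are

$$
\delta_\omega=\|c-A'\omega^\star\|,\qquad
\delta_\lambda=\|b-A\lambda^\star\|,\qquad
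B=c'\lambda^\star+\omega^{\star\prime}(b-A\lambda^\star)-L_{NT}.
$$

Put $\delta_{sdid}=|B|$. This is the definition in Theorems 6 and 8 of AAHIW; in their Theorem 3 a parenthesis is misplaced.

## 3 SDID as Regression on the Observed Control Block

Split the last column of noise in any way as $\varepsilon_{:T}=e+f$, and put $\mu=b+e$, so that $y=\mu+f$. With independent errors we take $e=0$. With serial correlation, $e$ will be the part that is predictable from the past.

Substituting $y=\mu+f$ in (2.2) gives

$$
\widehat L_{NT}=c'\hat\lambda+g'\hat\lambda+f'\hat\omega+\hat\omega'(\mu-X\hat\lambda).
$$

Writing $\hat\omega=\omega^\star+(\hat\omega-\omega^\star)$ in the last term, we obtain

$$
\begin{aligned}
\widehat L_{NT}-L_{NT}={}&B+(c-A'\omega^\star)'(\hat\lambda-\lambda^\star)\\
&+g'\hat\lambda+f'\hat\omega+\omega^{\star\prime}(e-Z\hat\lambda)\\
&-(\hat\omega-\omega^\star)'(X\hat\lambda-\mu).
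\end{aligned} \tag{3.1}
$$

The first line is controlled by the oracle quantities. In the second line, each term involves only one set of fitted weights. Only the third line involves both, and it is at most $2a_\omega\|X\hat\lambda-\mu\|$ in absolute value. This norm is the in-sample prediction error of a regression of $y$ on the observed matrix $X$.

## 4 Formal Results

### 4.1 The Approximate Factor Model

**Assumption 1.** *The errors $\varepsilon_{it}$ are independent $\mathcal N(0,\sigma^2)$ variables.*

Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, continued by zeros. Put $w_\lambda=\min\{\sqrt{\log T},\,a_\lambda\sqrt T\}$. The approximate rank $R_\lambda$ of AAHIW is the least integer $k\ge1$ such that

$$
\min\Big\{a_\lambda\Big(\sum_{j>k}s_j^2\Big)^{1/2},\ s_{k+1}w_\lambda\Big\}\le\sigma k.
$$

Set

$$
r_\lambda=\max\Big\{\delta_\lambda,\ \sigma\sqrt{R_\lambda},\ \sigma\sqrt{q_\lambda},\ \sigma a_\lambda\sqrt N,\ \sigma w_\lambda\Big\},\qquad q_\lambda=\sqrt N\,w_\lambda.
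$$

Define $w_\omega,R_\omega,q_\omega,r_\omega$ by exchanging $(\lambda,T)$ with $(\omega,N)$. The symbol $\lesssim$ hides a universal constant.

**Theorem A** (Theorem 3 of AAHIW, corrected). *Under Assumption 1,*

$$
\mathbb E\,|\widehat L_{NT}-L_{NT}|\lesssim
\delta_{sdid}+a_\lambda(\delta_\omega+\sigma w_\omega)+a_\omega(\delta_\lambda+\sigma w_\lambda)+\min\{a_\omega r_\lambda,\ a_\lambda r_\omega\}. \tag{4.1}
$$

*In particular, if $N/T\to\kappa\in(0,\infty)$, $\sigma=O(1)$, and $a_\omega,a_\lambda=O(N^{-1/2})$, then*

$$
\widehat L_{NT}-L_{NT}=O_p\bigg(\delta_{sdid}+\sqrt{\frac{\max\{\sqrt N,\ \operatorname{rank}(L),\ \delta_\omega^2,\ \delta_\lambda^2\}}{N}}\bigg). \tag{4.2}
$$

The bound (4.1) holds in finite samples, and Markov's inequality gives the $O_p$ form used by AAHIW. Behind it is a deterministic bound on the prediction error in (3.1). Define the seminorm

$$
h(x)=\max_{\lambda,\tilde\lambda\in\Lambda}x'(\lambda-\tilde\lambda).
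$$

**Lemma 1.** *Let $\Lambda$ be any compact set, let $y=\mu+f$, and let $\hat\lambda$ minimize $\|X\lambda-y\|$ over $\Lambda$. For any $\lambda^\star\in\Lambda$ and any orthogonal projection $P$, with $Q=I-P$,*

$$
\|X\hat\lambda-\mu\|\le\|X\lambda^\star-\mu\|+2\|Pf\|+\sqrt{2h(X'Qf)}.
$$

No fitted weight appears on the right side, so its expectation can be bounded directly.

### 4.2 The Correction Is Necessary

The printed Theorem 3 has the right side of (4.1), except that $q_\lambda$ is replaced by

$$
a_\lambda\max\{\sqrt T,\ (NT)^{1/4}\}\log T, \tag{4.3}
$$

and similarly for $q_\omega$. The slip occurs in Section 8.3.2 of AAHIW. With the radius set to $a_\lambda$, their Bernstein bound for the term (8.32) is informative only when $r_\lambda^2$ is at least of order $\sigma^2a_\lambda\sqrt{NT\log T}$. The next display takes a square root of the dimension factor twice. Undoing this turns (4.3) into

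$$
a_\lambda\max\{T,\ \sqrt{NT}\}\log T, \tag{4.4}
$$

which is the expression they go on to use in their Lemma 11 and Theorem 6.

Since $q_\lambda\le a_\lambda\sqrt{NT}$, Theorem A implies their theorem with (4.4), and improves that quantity by at least a factor of $\log T$. It also implies the printed general bound whenever the $q$ terms are dominated by other entries of $r_\lambda$ and $r_\omega$. This happens, for example, if $a_\lambda\ge(\log(T)/N)^{1/4}$ and $a_\omega\ge(\log(N)/T)^{1/4}$. Without some such restriction, the printed bound fails.

**Proposition B.** *Let $N=T=n+1$ with $n$ divisible by four, and let Assumption 1 hold with $\sigma=1$. Take $a_\omega=a_\lambda=\sqrt{2/n}$. Let $d\in\{0,1\}^n$ indicate the first $n/2$ coordinates, and set*

$$
A=n^{-1/4}dd',\qquad b=c=0,\qquad L_{NT}=0.
$$

*Then $\operatorname{rank}(L)=1$ and $\delta_\omega=\delta_\lambda=\delta_{sdid}=0$, but as $n\to\infty$,*

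$$
\mathbb P\big(\widehat L_{NT}-L_{NT}\le-n^{-1/4}/300\big)\to1.
$$

In this example the printed theorem gives $O_p(\sqrt{\log(n)/n})$ under either reading of $\delta_{sdid}$, while (4.2) gives the exact order. The printed analogue of (4.2) also omits the squares on $\delta_\omega$ and $\delta_\lambda$. Those squares come from the general bound, and Section 6.3 shows that they cannot be dropped.

### 4.3 Asymptotic Normality with a Block of Treated Cells

**Assumption 2.** *The panel has $N_0+N_1$ units and $T_0+T_1$ periods, with $N_0,T_0\to\infty$ and $W_{it}=1\{i>N_0,\ t>T_0\}$. The rows of $\varepsilon$ are independent copies of a centered stationary Gaussian AR(1) process with fixed coefficient $\rho\in[0,1)$ and fixed shock variance $\sigma_0^2$.*

Average the treated rows into one row and the post-treatment columns into one column. Apply the definitions of Section 2 to the resulting $(N_0+1)\times(T_0+1)$ panel. Let $\mathrm w(\Lambda)=\mathbb E\max_{\lambda\in\Lambda}\xi'\lambda$, where $\xi$ is a standard Gaussian vector, and put

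$$
t_k=\min\Big\{\operatorname{diam}(\Lambda)\Big(\sum_{j>k}s_j^2\Big)^{1/2},\ s_{k+1}\mathrm w(\Lambda)\Big\}. \tag{4.5}
$$

Let $R$ be the least $k\ge1$ with $t_k\le kT_1^{-1/2}$. In the notation of AAHIW, $R=\text{approx-rank}(L_{::},T_1^{-1/2})$.

**Theorem C** (Theorem 6 of AAHIW, with weaker hypotheses). *Suppose that Assumption 2 holds, that $a_\omega=O(N_0^{-1/2})$ and $a_\lambda=O(T_0^{-1/2})$, and that*

$$
\begin{gathered}
N_1T_1\ll\min\Big\{\frac1{\delta_{sdid}^2},\ \frac{N_0}{\max\{\delta_\lambda^2,1\}},\ \frac{T_0}{\max\{\delta_\omega^2,1\}}\Big\},\\
N_1T_1^{1/2}\ll N_0^{1/2},\qquad N_1\ll\min\{T_1,\ N_0/R\}.
\end{gathered}
$$

*Then*

$$
\sqrt{N_1T_1}\,(\hat\tau-\tau)=\frac1{\sqrt{N_1T_1}}\sum_{i>N_0}\sum_{t>T_0}\varepsilon_{it}+o_p(1).
$$

The first and third conditions are those of AAHIW. In place of the second they require $N_1T_1^{1/2}\ll\min\{N_0T_0^{-1/2},\,N_0^{1/2}\}/\log T_0$.

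## 5 Conclusion

The error bound for SDID does not require showing that the fitted weights balance the latent signal. It is enough that one of the two weight regressions predicts well in sample, and the definition of least squares delivers this. The resulting argument proves the bound in its corrected form, which is sharp for square low-rank panels with diffuse weights, and it proves asymptotic normality as well.

## References

Alberto Abadie, Alexis Diamond, and Jens Hainmueller. Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. *Journal of the American Statistical Association*, 105(490):493–505, 2010.

Anish Agarwal, Devavrat Shah, and Dennis Shen. Synthetic interventions. arXiv:2006.07691, 2020.

Dmitry Arkhangelsky, Susan Athey, David A. Hirshberg, Guido W. Imbens, and Stefan Wager. Synthetic difference in differences. NBER Working Paper 25532, version of February 2019.

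Dmitry Arkhangelsky, Susan Athey, David A. Hirshberg, Guido W. Imbens, and Stefan Wager. Synthetic difference-in-differences. *American Economic Review*, 111(12):4088–4118, 2021.

Eli Ben-Michael, Avi Feller, and Jesse Rothstein. The augmented synthetic control method. *Journal of the American Statistical Association*, 116(536):1789–1803, 2021.

Peter Bühlmann and Sara van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

Victor Chernozhukov, Kaspar Wüthrich, and Yinchu Zhu. Debiasing and t-tests for synthetic control inference on average causal effects. arXiv:1812.10820, first version 2018.

David A. Hirshberg. Least squares with error in variables. arXiv:2104.08931, 2021.

Dennis Shen, Peng Ding, Jasjeet Sekhon, and Bin Yu. Same root different leaves: Time series and cross-sectional methods in panel data. *Econometrica*, 91(6):2125–2154, 2023.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

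## 6 Appendix

**Notation.** Norms are Euclidean for vectors and operator norms for matrices, and $\preceq$ is the positive semidefinite order. Given $k\ge1$, the matrix $P$ projects onto the first $\min\{k,\operatorname{rank}(A)\}$ left singular vectors of $A$, and $Q=I-P$. Sections 6.1 and 6.2, with the identity (3.1), contain the whole proof of Theorem A.

### 6.1 Proof of Lemma 1

Put $\Delta=\|X\hat\lambda-\mu\|$ and $\Delta_\star=\|X\lambda^\star-\mu\|$, so that $\|X(\hat\lambda-\lambda^\star)\|\le\Delta+\Delta_\star$. Expand $\|X\hat\lambda-y\|^2\le\|X\lambda^\star-y\|^2$ and write $f=Pf+Qf$ to get

$$
\Delta^2-\Delta_\star^2\le2f'X(\hat\lambda-\lambda^\star)\le2\|Pf\|(\Delta+\Delta_\star)+2h(X'Qf).
$$

Hence $(\Delta-\|Pf\|)^2\le(\Delta_\star+\|Pf\|)^2+2h(X'Qf)$. Take square roots. $\square$

### 6.2 Proof of Theorem A

We need two facts about Gaussian vectors. First, if $x$ is centered Gaussian with $\operatorname{Cov}(x)\preceq s^2I$, then

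$$
\mathbb E\,h(x)\le2s\,\mathrm w(\Lambda). \tag{6.1}
$$

To see this, take an independent centered Gaussian vector $\tilde x$ with covariance $s^2I-\operatorname{Cov}(x)$. Jensen's inequality gives $\mathbb Eh(x)\le\mathbb Eh(x+\tilde x)=2s\,\mathrm w(\Lambda)$.

Second, $\xi'\lambda\le\min\{a_\lambda\|\xi\|,\ \max_t\xi_t\}$ for $\lambda\in\Lambda$. Since $\mathbb E\|\xi\|\le\sqrt T$ and $\mathbb E\max_t\xi_t\le\sqrt{2\log T}$,

$$
\mathrm w(\Lambda)\le\sqrt2\,w_\lambda. \tag{6.2}
$$

The next lemma allows the last column its own noise level, so that it also applies to Theorem C.

**Lemma 2.** *Suppose that the rows of $\varepsilon$ are independent, and that $g$ and the rows of $Z$ are centered Gaussian with covariances $\preceq\sigma^2I$. Suppose that $\varepsilon_{:T}=e+f$, where $f\sim\mathcal N(0,\nu^2I)$ is independent of $(Z,g)$. Then for every $k\ge1$, with $t_k$ as in (4.5),*

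$$
\begin{aligned}
\mathbb E|\widehat L_{NT}-L_{NT}|\lesssim{}&\delta_{sdid}+a_\lambda(\delta_\omega+\sigma)
+a_\omega\Big[\delta_\lambda+\mathbb E\|e\|+\sigma\mathrm w(\Lambda)+\sigma a_\lambda\sqrt N\Big]\\
&+a_\omega\Big[\nu\sqrt k+\sqrt{\nu t_k}+\big(\sigma\nu\sqrt N\,\mathrm w(\Lambda)\big)^{1/2}\Big].
\end{aligned}
$$

*Proof.* By the triangle and Cauchy–Schwarz inequalities,

$$
|\omega^{\star\prime}(e-Z\hat\lambda)|\le a_\omega\|e-Z\lambda^\star\|+h(Z'\omega^\star),\qquad
\|X\lambda^\star-\mu\|\le\delta_\lambda+\|e-Z\lambda^\star\|.
$$

Together with (3.1) and Lemma 1, these give

$$
\begin{aligned}
|\widehat L_{NT}-L_{NT}|\le{}&\delta_{sdid}+2a_\lambda\delta_\omega+|g'\hat\lambda|+|f'\hat\omega|+h(Z'\omega^\star)\\
&+a_\omega\Big[2\delta_\lambda+3\|e-Z\lambda^\star\|+4\|Pf\|+\sqrt{8h(A'Qf)+8h(Z'Qf)}\Big].
\end{aligned}
$$

We take expectations term by term.

1. The weights $\hat\lambda$ are independent of $g$, and $\hat\omega$ is independent of $f$. Conditioning on the weights gives $\mathbb E|g'\hat\lambda|\le\sigma a_\lambda$ and $\mathbb E|f'\hat\omega|\le\nu a_\omega$.

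2. Second moments give $\mathbb E\|Z\lambda^\star\|\le\sigma a_\lambda\sqrt N$ and $\mathbb E\|Pf\|\le\nu\sqrt k$.

3. For fixed $u$, the vector $Z'u$ is centered Gaussian with covariance $\preceq\sigma^2\|u\|^2I$. Apply (6.1) with $u=\omega^\star$, and then conditionally on $f$ with $u=Qf$:
$$
\mathbb Eh(Z'\omega^\star)\le2\sigma a_\omega\mathrm w(\Lambda),\qquad
\mathbb Eh(Z'Qf)\le2\sigma\nu\sqrt N\,\mathrm w(\Lambda).
$$

4. The covariance of $A'Qf$ has trace $\nu^2\sum_{j>k}s_j^2$ and norm $\nu^2s_{k+1}^2$. Use $h(x)\le\operatorname{diam}(\Lambda)\|x\|$ with the trace, and (6.1) with the norm, to get $\mathbb Eh(A'Qf)\le2\nu t_k$.

Jensen's inequality for the square root completes the proof. $\square$

*Proof of Theorem A.* Apply Lemma 2 with $e=0$, $\nu=\sigma$, and $k=R_\lambda$. By (6.2) and $\operatorname{diam}(\Lambda)\le2a_\lambda$, we have $t_k\le2\sigma k$. Every bracketed term is then $\lesssim r_\lambda$, so

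$$
\mathbb E|\widehat L_{NT}-L_{NT}|\lesssim\delta_{sdid}+a_\lambda(\delta_\omega+\sigma)+a_\omega r_\lambda.
$$

Transposing the panel preserves the estimator and Assumption 1, so the same bound holds with units and periods exchanged. Because $\Omega$ and $\Lambda$ are nonempty and $N,T\ge3$, we have $w_\omega,w_\lambda\ge1$. The smaller of the two bounds therefore gives (4.1).

In the special case, $w_\omega,w_\lambda=O(1)$ and $R_\lambda\le\max\{1,\operatorname{rank}(L)\}$, which gives (4.2). $\square$

Normality was used only through (6.1). For any centered $x$ with $\operatorname{Cov}(x)\preceq s^2I$, we have $\mathbb Eh(x)\le2sa_\lambda\sqrt T$. Replacing $\mathrm w(\Lambda)$ by $a_\lambda\sqrt T$ above thus proves (4.2) for any independent, identically distributed errors with mean zero and variance $\sigma^2=O(1)$.

### 6.3 Proof of Proposition B

The oracle weights are $\omega^\star=\lambda^\star=(2/n)(\mathbf 1-d)$. They satisfy $A\lambda^\star=A'\omega^\star=0$, so $\delta_\omega$, $\delta_\lambda$, and every term of $B$ vanish.

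Put $f=\varepsilon_{:T}$ and $\xi=Z'f/\|f\|$, which is a standard Gaussian vector. Write $p(\lambda)=d'\lambda\in[0,1]$. We use the standard fact that an $n\times n$ standard Gaussian matrix has $\|Z\|=O_p(\sqrt n)$ [Vershynin, 2018, Theorem 4.4.5]. Uniformly over $\Lambda$,

$$
\|A\lambda\|^2=\tfrac12\sqrt n\,p(\lambda)^2,\qquad
\|Z\lambda\|=O_p(1),\qquad
f'A\lambda=O_p(n^{1/4}),\qquad
\xi'\lambda=O_p(1).
$$

Since $\|f\|/\sqrt n\to_p1$, the weights $\hat\lambda$ minimize

$$
J(\lambda):=\frac{\|X\lambda-f\|^2-\|f\|^2}{\sqrt n}=\tfrac12p(\lambda)^2-2\xi'\lambda+o_p(1),
$$

where the remainder is uniform over $\Lambda$.

For an upper bound, let $\lambda^\circ\in\Lambda$ put weight $2/n$ on the larger coordinate of each pair $(\xi_{2j-1},\xi_{2j})$. Then $p(\lambda^\circ)=1/2$, and $\xi'\lambda^\circ\to_p\mathbb E\max\{\xi_1,\xi_2\}=1/\sqrt\pi$. Hence

$$
J(\hat\lambda)\le\frac18-\frac2{\sqrt\pi}+o_p(1).
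$$

For a lower bound, every $\lambda\in\Lambda$ has $\lambda'\lambda^\star=(2/n)(1-p(\lambda))$ and $\|\lambda\|^2\le2/n$. It follows that $\|\lambda-\lambda^\star\|^2\le4p(\lambda)/n$. Since $\xi'\lambda^\star\to_p0$ and $\|\xi\|/\sqrt n\to_p1$,

$$
J(\hat\lambda)\ge-4\sqrt{p(\hat\lambda)}+o_p(1).
$$

Because $2/\sqrt\pi-1/8>1$, the two bounds imply $d'\hat\lambda\ge1/16$ with probability tending to one. By symmetry, the same holds for $d'\hat\omega$. Finally, (2.2) reads

$$
\widehat L_{NT}=g'\hat\lambda+f'\hat\omega-\hat\omega'Z\hat\lambda-n^{-1/4}(d'\hat\omega)(d'\hat\lambda).
$$

The first two terms are $O_p(n^{-1/2})$ by independence. The third is at most $2\|Z\|/n=O_p(n^{-1/2})$ in absolute value. The last is at most $-n^{-1/4}/256$ with probability tending to one. $\square$

The example also contradicts the printed Lemma 4 of AAHIW. That lemma asserts $\|A(\hat\lambda-\lambda^\star)\|=O_p(\sqrt{\log n})$, whereas this norm equals $n^{1/4}d'\hat\lambda/\sqrt2$.

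To see that the squares in (4.2) are needed, change $c$ from $0$ to $d$. The time weights are unaffected, $L$ still has rank one, $\delta_\lambda=\delta_{sdid}=0$, and $\delta_\omega\le\sqrt n$. The error is now $d'\hat\lambda+o_p(1)$, which does not tend to zero although $\sqrt{\delta_\omega/N}$ does. Transposition gives the same conclusion for $\delta_\lambda$.

### 6.4 Proof of Theorem C

AAHIW define $\hat\tau$ by a two-way fixed effects regression with weights $\hat\omega_i\hat\lambda_t$, where treated units receive weight $1/N_1$ and post-treatment periods receive weight $1/T_1$. Under these weights, the residual of $W_{it}$ on the fixed effects is $(1\{i>N_0\}-\frac12)(1\{t>T_0\}-\frac12)$. The regression coefficient is therefore the weighted double difference $Y_{NT}-\widehat L_{NT}$ of the averaged panel, and

$$
\hat\tau-\tau=\frac1{N_1T_1}\sum_{i>N_0}\sum_{t>T_0}\varepsilon_{it}-(\widehat L_{NT}-L_{NT}).
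$$

We check the hypotheses of Lemma 2. The AR(1) covariance matrix has entries $\sigma_0^2\rho^{|s-t|}/(1-\rho^2)$. Its row sums, and hence its norm, are at most $\sigma^2:=\sigma_0^2/(1-\rho)^2$. For a control unit, split the average post-treatment error as $e_i+f_i$, where

$$
e_i=\Big(\frac1{T_1}\sum_{j=1}^{T_1}\rho^j\Big)\varepsilon_{iT_0}.
$$

Then $\mathbb E\|e\|=O(\sqrt{N_0}/T_1)$. Each $f_i$ is the same linear combination of unit $i$'s shocks after $T_0$. Thus $f\sim\mathcal N(0,\nu^2I)$ is independent of $(Z,g)$, and $\nu^2\le\operatorname{Var}(e_i+f_i)\le\sigma^2/T_1$.

Also $\mathrm w(\Lambda)\le a_\lambda\sqrt{T_0}=O(1)$. Lemma 2 with $k=R$ gives

$$
\mathbb E|\widehat L_{NT}-L_{NT}|=O\bigg(\delta_{sdid}+\frac{\delta_\omega+1}{\sqrt{T_0}}+\frac{\delta_\lambda+1}{\sqrt{N_0}}+\frac1{T_1}+\sqrt{\frac R{N_0T_1}}+\frac1{(N_0T_1)^{1/4}}\bigg).
$$

Multiply by $\sqrt{N_1T_1}$. The first three terms tend to zero by the first condition of the theorem. The others become $(N_1/T_1)^{1/2}$, $(N_1R/N_0)^{1/2}$, and $(N_1^2T_1/N_0)^{1/4}$, which tend to zero by the remaining two conditions. $\square$

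### 6.5 Generalization to Subgaussian Errors and Arbitrary Constraints

This section, which is not used above, treats the setting of Theorem 8 of AAHIW. The sets $\Omega$ and $\Lambda$ are now arbitrary nonempty compact sets, with diameters $D_\omega$ and $D_\lambda$. The rows of $\varepsilon$ are independent, centered, and subgaussian, and the rows of $Z$ have a common covariance $\Sigma$. Write $\|\cdot\|_{\psi_2}$ for the subgaussian norm, and put

$$
\begin{gathered}
f=\varepsilon_{:T},\qquad m=\mathbb E[f\mid Z],\qquad V=\max_i\operatorname{Var}(f_i\mid Z),\\
K=\max_{i,t}\|f_i\|_{\psi_2}\|Z_{it}\|_{\psi_2},\qquad
\gamma_i=\mathbb E[f_i\varepsilon_{i:}'],\qquad
\bar\gamma=\frac1{N-1}\sum_{i<N}\gamma_i.
\end{gathered}
$$

To express the bound in Gaussian widths, we replace (6.1) by Talagrand's comparison inequality [Vershynin, 2018, Corollary 8.6.3]. It states that, for a centered subgaussian vector $\zeta$ and a bounded set $S$,

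$$
\mathbb E\sup_{s,\tilde s\in S}\zeta'(s-\tilde s)\lesssim\|\zeta\|_{\psi_2}\mathrm w(S). \tag{6.3}
$$

**Proposition D.** *In this setting, let $x\ge\|f\|_{\psi_2}$, let $k\ge1$ satisfy $t_k\le xk$, and put*

$$
r=\delta_\lambda+x\sqrt k+\sqrt{N\|\Sigma\|}\,(D_\lambda+\|\lambda^\star\|)+\sqrt{Nh(\bar\gamma)}+\big(KD_\lambda\sqrt{NT}\big)^{1/2}.
$$

*Then*

$$
\begin{aligned}
|\widehat L_{NT}-L_{NT}|\le{}&\delta_{sdid}+D_\lambda\delta_\omega+|g'\lambda^\star+f'\omega^\star-\omega^{\star\prime}Z\lambda^\star|\\
&+O_p\Big(D_\lambda\|\operatorname{Cov}(g)\|^{1/2}+\|Z'\omega^\star\|_{\psi_2}\mathrm w(\Lambda)+\|m\|_{\psi_2}\mathrm w(\Omega)+D_\omega(\sqrt V+r)\Big).
\end{aligned}
$$

This gives the bound of Theorem 8 with the correction from Section 4.2 and two further amendments. The autocovariance term carries the factor $N$ that appears in the proof of their Lemma 9 but not in its statement. Also, $\|\lambda^\star\|$ and $\operatorname{Cov}(g)$ are kept explicit, where their proof bounds them by $D_\lambda$ and $\Sigma$. For independent, identically distributed errors, transposition gives the companion bound.

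*Proof.* Put $u=\hat\omega-\omega^\star$ and $v=\hat\lambda-\lambda^\star$. By (3.1) with $e=0$, it remains to bound

$$
g'v+u'(f-m)+u'm-\omega^{\star\prime}Zv-u'(X\hat\lambda-b).
$$

Given $(Z,f)$, the first term is centered with variance at most $D_\lambda^2\|\operatorname{Cov}(g)\|$. Given $(Z,g)$, the second is centered with variance at most $D_\omega^2V$. Inequality (6.3) bounds the third and fourth. It therefore suffices to show that $\mathbb E\|X\hat\lambda-b\|\lesssim r$.

Apply Lemma 1. Second moments and (6.3) give

$$
\mathbb E\|X\lambda^\star-b\|\le\delta_\lambda+\sqrt{N\|\Sigma\|}\,\|\lambda^\star\|,\qquad
\mathbb E\|Pf\|\lesssim x\sqrt k,\qquad
\mathbb Eh(A'Qf)\lesssim xt_k\le x^2k.
$$

The remaining vector $Z'Qf$ has coordinates $\sum_{i,j}Q_{ij}Z_{it}f_j$. Each product satisfies $\mathbb EZ_{it}^2f_j^2\lesssim K^2$. For $i=j$ this follows from Cauchy–Schwarz, and for $i\ne j$ it follows from independence and $\mathbb EZ_{it}^2=\mathbb EZ_{jt}^2$. Summands with different index sets $\{i,j\}$ are uncorrelated. Each coordinate thus has variance $\lesssim K^2\sum_{i,j}Q_{ij}^2\le K^2N$, so

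$$
\mathbb Eh(Z'Qf-\mathbb EZ'Qf)\lesssim KD_\lambda\sqrt{NT}.
$$

The mean is $\mathbb EZ'Qf=(N-1)\bar\gamma-\sum_iP_{ii}\gamma_i$. Since $\|\gamma_i\|\lesssim x\|\Sigma\|^{1/2}$ and $\sum_iP_{ii}\le\min\{k,N\}\le\sqrt{kN}$,

$$
h\Big(\sum_iP_{ii}\gamma_i\Big)\lesssim xD_\lambda\sqrt{kN\|\Sigma\|}\le x^2k+N\|\Sigma\|D_\lambda^2.
$$

Hence $\mathbb Eh(X'Qf)\lesssim r^2$, and Lemma 1 gives $\mathbb E\|X\hat\lambda-b\|\lesssim r$. $\square$
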